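# HOW EVERY FINITE ROUTE TO THE TRUTH YIELDS A LASSO

Claude

*Autonomous unpublished manuscript*

### Ockham's razor for compact measurement problems

**Abstract:** Kelly showed that Ockham's razor minimizes retractions on the way to a true theory of finite complexity. In data analysis, however, the razor is often a convex penalty, and the true law may be infinitely complex. I derive such penalties from efficient convergence. Let the possible laws form a weak\*-compact set in the dual of a separable Banach space, and let the data be inexact linear measurements. Every method that converges in norm with finite total revision is then matched in every world, up to a factor 1+ε and an additive ε, by a lasso: a method that waits for good data and minimizes an ℓ₁ penalty over a fixed weak\*-null dictionary. Thus finite total revision is possible exactly when all the possible laws are summable combinations of the terms of some such dictionary. For other convex costs of revision, a fixed convex penalty does the same job. If the set of laws is also convex and total revision can be bounded, then minimizing a certain convex function is necessary for efficiency. A by-product is the optimal constant in an embedding theorem of Godefroy, Kalton and Lancien. No prior or notion of simplicity is assumed. Speed of convergence is not compared.

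## 1 THE REGULARIZATION PUZZLE

Kelly [12] explains how a fixed preference for simplicity can serve the search for truth without being evidence of truth. A convergent scientist who adopts a needlessly complex theory can be made to take it back, and then to suffer every retraction she would have suffered anyway. The argument has been extended to random strategies [13], and it has close topological relatives [7, 16]. That work asks which of a discrete collection of theories is true.

Two things remain unexplained. First, every finite theory may be false. Science might still approach the truth by smaller and smaller corrections, but then counting retractions tells us nothing. Kelly sets aside worlds with infinitely many effects (his footnote 5), and he leaves costs that depend on how much is retracted for future work. Second, he hopes to vindicate data-mining procedures with a built-in bias toward simplicity. Many of these do not count effects. They minimize a convex penalty, most famously the sum of the absolute values of the coefficients [2, 3, 21]. Why that?

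The usual recovery guarantees assume that the truth is nearly sparse in a dictionary chosen beforehand, which is the sort of circle Kelly wanted to escape. Statistical learning theory offers a justification of regularization [19], but it concerns predictive accuracy and attaches simplicity to classes. The simplicity of an individual hypothesis is open to the objection that it depends on an arbitrary encoding [20].

The argument below runs in the other direction. Take any method that reaches the truth with finite total revision in a compact measurement problem. Its revisions yield a dictionary in which every possible law has a summable expansion, and the lasso over that dictionary does essentially as well as the method, in every world. This is a converse to Kelly's theory. He starts with a list of effects and deduces that parsimony about them is efficient. Here the possibility of efficient inquiry produces the effects.

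The closest mathematics comes from the geometry of Banach spaces. Kalton and Werner [10] and Godefroy, Kalton and Lancien [8] deduce embeddings into c₀ from the inequality that I call sharpness. Kalton [9] and Causey [1] characterize related properties by estimates on trees. For the unit ball, and up to constants, the bounded-cost case of my results is close to what those papers prove. The results here hold for arbitrary weak\*-compact sets, compare methods world by world, and lose nothing in the constant. In online learning, Srebro, Sridharan and Tewari [18] prove a kindred theorem: some regularizer always achieves nearly optimal worst-case regret.

## 2 FROM ROUTES TO EFFECTS

Picture the scientist's successive conjectures as a route through the space of laws. Each revision is a vector, and the truth is the sum of the revisions.

A late revision may be large. But once the first hundred measurements are well fitted, later revisions must be almost invisible to those measurements. That is how Kelly's effects behave: they can matter greatly and yet escape notice for any length of time. Compactness lets us keep only finitely many revisions at each level of precision. Suitably rescaled, these form a dictionary whose terms fade from view. The ℓ₁ norm of the truth in this dictionary is at most about the distance that the scientist traveled. (Grothendieck used successive differences in a similar way to put a norm-compact set inside the closed convex hull of a null sequence.)

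Now dismiss the scientist and keep the dictionary. When the data are precise enough, the only way for the truth to be far from the current minimizer is to contain further, faint terms. Those terms raise the penalty by at least the distance involved. So a patient minimizer pays for each revision with a rise in the penalty, and the penalty never rises above that of the truth.

## 3 ILLUSTRATION: WEIGHING MARBLES

Kelly's scientist counts marbles. Suppose that she weighs them instead. The world is a square-summable sequence x of signed weights, distance is Euclidean, and each report confines finitely many weights to intervals.

*Soft thresholding* conjectures, for each weight, the value nearest zero in the closure of its interval. Unmeasured weights are set to zero. As the intervals shrink, the ith coordinate moves monotonically from 0 to xᵢ. So the conjectures converge to x and travel at most ∑|xᵢ|.

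No convergent strategy guarantees less over the worlds that have the same nonzero weights in other positions. Nature presents a world with only the first k weights in place until the conjecture comes within δ2⁻ᵏ of it. Then she puts the next weight at a position not yet measured. The strategy travels at least ∑|xᵢ| − 2δ.

So the ℓ₁ penalty appears even though distance is Euclidean. In this example, however, the marbles were supplied in advance. In general they have to be found.

## 4 MEASUREMENT PROBLEMS DEFINED

**Restriction 1 (linear measurement)** *Laws are elements of the dual X\* of a separable real Banach space X. The observables are unit vectors f₁, f₂, … whose span is dense in X. Law x predicts the value x(fⱼ) for fⱼ.*

Write yₙ ⇝ x if yₙ(fⱼ) → x(fⱼ) for every j. On bounded sets this is weak\* convergence, and it is metrized by the norm

$$\rho(x)=\sum_j 2^{-j}|x(f_j)|\le \|x\|.$$

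Laws can be close in ρ and far apart in ‖·‖. That is the form taken here by the problem of induction.

A *report* assigns open intervals, possibly unbounded, to finitely many observables. A *data stream* for x is a sequence of reports true of x, each refining the last, in which the interval of every observable shrinks to a point. A *history* e is a finite initial segment of a stream. Let [e] be the set of laws that satisfy its last report, with [e] = X\* if e is empty. The *box* B(e) is defined in the same way with the intervals closed. Every y in [e] has a stream extending e.

A *problem* is a nonempty set K of laws, called *worlds*. Put Kₑ = K ∩ [e]. A *strategy* assigns to each history a law or the abstention "?". It *solves* K if, on every stream for every x in K, it abstains finitely often and its conjectures converge to x in norm.

**Restriction 2 (compactness)** *Unless stated otherwise, K is weak\*-compact.*

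K need not be convex or norm-compact.

Let φ be a convex function on [0,∞) with φ(0) = 0 and φ(t) > 0 for t > 0. The *variation* of a finite or infinite sequence of laws is

$$V(z_0,z_1,\dots)=\sup_{n_0<\dots<n_m}\ \sum_{i=1}^m\varphi(\|z_{n_i}-z_{n_{i-1}}\|).$$

The supremum prevents a scientist from hiding a large revision in many small ones. When φ(t) = t, variation is *length*, the total distance traveled. Length is the cost intended everywhere except in Proposition 1, in Lemma 11 and in the definitions that they use.

Let cost_σ(x) be the supremum, over streams for x, of the variation of the sequence consisting of 0 followed by σ's conjectures. Abstentions are skipped. The starting point 0 is shared by all the strategies compared, and any other could be used by translating the problem.

## 5 PENALTIES AND DICTIONARIES

A *penalty* is a function c: X\* → [0,∞] such that c(y) ≥ φ(‖y‖) and each set {c ≤ r} is weak\*-compact. A strategy *minimizes* c if at each history e it either repeats its previous output, initially "?", or adopts a minimizer of c on B(e). This is Ockham's razor with c as the measure of complexity. As in [12], the scientist is free to wait.

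A penalty is *sharp* if c(x) < ∞ and yₙ ⇝ x imply

$$\liminf_n\,\big[c(y_n)-\varphi(\|y_n-x\|)\big]\ \ge\ c(x).$$

In words, a law that is hard to tell from x, but far from it, is correspondingly more complex than x.

A *dictionary* is a sequence D = (dᵢ) of laws, called *atoms*, such that ‖dᵢ‖ ≤ 1 and dᵢ ⇝ 0. So a measurement of given precision is sensitive to only finitely many individual atoms. For a in ℓ₁ put Qa = ∑aᵢdᵢ, and define

$$\|y\|_D=\min\{\|a\|_1 : Qa=y\},$$

with value ∞ if there is no such a. The map Q is the adjoint of the operator J: X → c₀ given by Jf = (dᵢ(f)). Hence Q is weak\*-continuous, the minimum is attained, and ‖·‖_D is a convex penalty for length. A *lasso* is a strategy that minimizes ‖·‖_D. This is the constrained form of the method, also called basis pursuit.

The requirement dᵢ ⇝ 0 is essential. Without it, every separable space would have a dictionary, namely any dense sequence in its unit ball. With it, most familiar spaces have none that covers them (Corollary 6).

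## 6 THE MAIN RESULTS

The proofs are collected in the appendix. The first result is that no convergent method has anything to gain over a fixed convex bias.

**Proposition 1 (convex penalties suffice)** *Fix any φ as above. Let σ solve K with finite cost in each world. Then there is a sharp convex penalty c with c ≤ cost_σ on K. For every ε > 0, some strategy τ that minimizes c solves K and satisfies*

$$\mathrm{cost}_\tau(x)\le \mathrm{cost}_\sigma(x)+\varepsilon\qquad\text{for all }x\in K.$$

When the cost is length, the bias can be taken to be sparsity.

**Proposition 2 (the lasso suffices)** *Let σ solve K with finite cost in each world, and let ε > 0. There is a dictionary D such that:*

1. *‖x‖_D ≤ cost_σ(x) + ε for all x in K;*
2. *some lasso τ over D solves K, with cost_τ(x) ≤ (1+ε)cost_σ(x) + ε for all x in K;*
3. *each law that τ adopts is a combination of at most m atoms, where m is the number of observables measured so far.*

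The comparison is made in each world separately, so it uses neither a prior nor a division into complexity classes. The lasso's conjectures are finite theories, although the truth may involve infinitely many atoms.

**Corollary 3 (finite revision is summability)**

1. *Some solution of K travels a finite distance on every stream for every world if and only if some dictionary D has ‖x‖_D < ∞ for all x in K.*
2. *The minimax cost of K is*

$$L(K):=\inf_{\sigma\text{ solves }K}\ \sup_{x\in K}\mathrm{cost}_\sigma(x)=\inf_D\ \sup_{x\in K}\|x\|_D .$$

The left side ranges over all convergent behavior, however devious. The right side mentions no data, strategies or time. One consequence is that K has the same minimax cost as its weak\*-closed, symmetric convex hull.

A lasso waits, and it may exchange old atoms for new ones. In bounded problems both features can be removed, if conjectures are not required to fit the current data.

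**Proposition 4 (inquiry can be cumulative)** *Let ‖·‖_D be bounded on K, and let ε > 0. There are weak\*-continuous functions aᵢ on K with*

$$x=\sum_i a_i(x)d_i,\qquad \sum_i|a_i(x)|\le(1+\varepsilon)\|x\|_D .$$

*Let bᵢ(e) be the point nearest zero in the smallest closed interval containing aᵢ(Kₑ). The thresholding strategy e ↦ ∑bᵢ(e)dᵢ solves K at cost at most (1+ε)‖x‖_D. On every stream for x, each bᵢ moves monotonically from 0 to aᵢ(x).*

Continuity says that the coefficients can be measured. So a problem with L(K) < ∞ can be recast, with arbitrarily little loss in the worst case, as one of weighing marbles. The scientist posits each effect only to the extent that the data require, and she never takes any of it back.

The conclusion survives noise. Suppose that at stage n each of the first n observables is measured with an independent standard normal error. A *statistical solution* is a sequence of estimators that converges in norm to x almost surely, for each x in K. Each estimator is a bounded, strongly measurable function of the data so far and of an independent random seed. The cost is the expected length, starting from 0.

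**Corollary 5 (noisy data)** *Let σ be a statistical solution whose cost is bounded on K, and let ε > 0. For some dictionary, thresholding applied to confidence intervals is a statistical solution with cost at most (1+ε)cost_σ(x) + ε in every world. The minimax cost over statistical solutions equals L(K).*

## 7 WHICH PROBLEMS HAVE FINITE ROUTES

Suppose that nothing is known about the truth except a bound on its norm.

**Corollary 6 (the unit ball)** *If K is the unit ball of X\*, then L(K) is the infimum of ‖J‖‖J⁻¹‖ over all isomorphic embeddings J of X into c₀. If there is no embedding, then for each solution, every world outside a norm-meagre subset of K has a stream on which that solution travels infinitely far.*

For example, finite routes exist for the unit ball of ℓ₁. They do not exist for the unit ball of ℓ_p with 1 < p < ∞, or of the trace-class operators, each in its own norm. For those spaces the predual has an infinite-dimensional reflexive subspace, and c₀ has none.

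For 0 < κ ≤ 1, the norm of X is called *κ-Lipschitz weak\* Kadec–Klee* [8] if

$$\limsup\|x+h_n\|\ge\|x\|+\kappa\limsup\|h_n\|$$

for all x in X\* and all weak\*-null (hₙ). Theorem 2.4 of [8] states that such a space embeds into c₀ with distortion at most 1/κ² + ε. The square can be removed, which to my knowledge is new.

**Corollary 7 (the optimal embedding constant)** *Such a space embeds into c₀ with distortion at most 1/κ + ε, for every ε > 0. For no κ can the constant 1/κ be lowered.*

Corollary 6 also shows why Kelly's finite forcing patterns could not have served as the basis of this theory. Let X\* be Tsirelson's space [6], with its coordinates as observables. It is reflexive, and it satisfies ∑‖Eᵢx‖ ≤ 2‖x‖ for the restrictions Eᵢx of x to any m successive blocks of coordinates beyond the mth. Given m, let the scientist's kth conjecture be within ε2⁻ᵏ of the truncation of x to its first m+k coordinates. On the unit ball, any m successive displacements among her conjectures total at most 2 + 2ε. So nature can force no finite, preannounced pattern of revisions totaling more than 2. Yet every solution travels infinitely far in some world. The underlying property of this space was observed in [14].

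Finally, if no waiting and no detour at all are tolerated, only the weighing problem is left.

**Proposition 8 (perfectly straight inquiry)** *Suppose that no two observables are proportional. Let σ solve K = X\*, always conjecture a law in the current box, and have cost_σ(x) = ‖x‖ for all x. Then x ↦ (x(fⱼ)) is an isometry of X\* onto ℓ₁, and σ is soft thresholding.*

## 8 THE PRICE OF A VIOLATION

So far a convex razor has been shown to suffice. In convex problems with bounded cost, one is also necessary.

Call v: K → [0,∞] a *reserve* if yₙ ⇝ x in K implies

$$v(x)\ge\limsup_n\,\big[\|y_n-x\|+v(y_n)\big].$$

The pointwise infimum u of all reserves is again a reserve, and it depends only on the problem. It is a relative of the oscillation ranks of [11]. Intuitively, u(x) is the amount of revision that nature can still force once the scientist has been led to x. Simple laws are those with large u.

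For a solution σ, let F_σ(e) be the worst-case length of its conjectures from e onward, including any conjecture made at e. For z a law or "?", let R(e,z) be the infimum of F_σ(e) over solutions with σ(e) = z. This is the best guarantee available after answering z.

**Proposition 9 (efficiency implies a convex razor)** *Let K be convex with L(K) < ∞. Then u is bounded, concave and weak\* upper semicontinuous. If Kₑ is nonempty, then*

$$R(e,?)=\max_{y\in K\cap B(e)}u(y),\qquad R(e,z)=\sup_{y\in K\cap B(e)}\big[\|y-z\|+u(y)\big].$$

*Hence R(e,z) ≥ R(e,?) + ‖z − x°‖ for every maximizer x° of u on K ∩ B(e). For each ε > 0, some solution adopts only such maximizers, and does so only when R(e,z) ≤ R(e,?) + ε.*

Thus, whatever the scientist has done before, a conjecture adds to her worst-case remaining journey at least its distance from the simplest law that fits the data.

Here is an example in which the razor is a familiar one. Let the laws be images in L² of the unit square, extended by zero to the plane. Put c(y) = TV(y)/(2√π), where TV is total variation. For every r > 0, the problem {c ≤ r} has finite minimax cost and u = r − c (Lemma 13). So efficiency demands total variation minimization [17], and a deviation incurs the extra cost in every class {c ≤ r} compatible with the evidence. This parallels Kelly's conclusion that violators of the razor are strongly beaten.

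## 9 CONCLUSION AND PROSPECTS

In compact measurement problems, a convex bias is as efficient as any convergent method, up to arbitrarily small error. When the cost is total revision, the bias can be taken to be sparsity. The world is not assumed to be a sum of faint effects. Either the possible worlds admit such a description, or no method reaches the truth with finite revision in all of them.

The results have limits that suggest further work. (1) The lasso may converge much more slowly than the method it matches. It would be good to know when the rate can be preserved. (2) The dictionary depends on that method and on ε, and I do not claim that it is unique or easy to compute. (3) The convex function of Proposition 9 is canonical, but I do not claim that it is an ℓ₁ penalty. (4) Compactness cannot simply be dropped. Let (xₙ) be dense in the unit ball of ℓ₂, and let K consist of the points (1/n, xₙ) in ℝ ⊕ ℓ₂. Waiting for the first coordinate to reveal n solves K at bounded cost. But by Corollaries 3 and 6, no dictionary norm is bounded on K, since it would be bounded on the weak\* closure, which contains a Hilbert ball.

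## 10 APPENDIX

The following facts about V are used freely. It is a convex, lower semicontinuous function of the sequence, and passing to a subsequence does not increase it. A sequence of finite variation is Cauchy. If its limit is y, then for each k its variation is at least V(z₀,…,zₖ) + φ(‖y − zₖ‖). Also, φ is increasing and is Lipschitz on bounded intervals.

**Proof of Proposition 1.** Apply Lemma 10 with δₖ = 2⁻ᵏ, and let Cₖ be the convex hull of the finite set Pₖ. Let H be the weak\*-closed convex hull of K. A *road* to y ∈ H is a sequence z = (zₖ) with zₖ ∈ Cₖ and ρ(zₖ − y) ≤ 2⁻ᵏ for all k. The pairs (y,z) of this kind form a compact, metrizable, convex subset of H × ∏Cₖ. Define

$$c(y)=\min\{V(0,z_1,z_2,\dots): z\text{ is a road to }y\},$$

with c(y) = ∞ if y ∉ H or there is no road to y.

Then c is convex. Its sublevel sets are projections of compact sets, so they are compact. A road to y of finite variation converges in norm, and its limit must be y. Hence c(y) ≥ φ(‖y‖), and c is a penalty. By Lemma 10, c ≤ cost_σ on K.

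For sharpness, let yₙ ⇝ x, and suppose that c(yₙ) − φ(‖yₙ − x‖) tends to a finite limit λ. It suffices to show that λ ≥ c(x). Since H is bounded, the values c(yₙ) are eventually bounded. Choose optimal roads zⁿ to yₙ, and pass to a subsequence along which each coordinate zⁿₖ converges, necessarily in norm, to some zₖ. Then z is a road to x of finite variation, so zₖ → x in norm. For each k,

$$c(y_n)\ \ge\ V(0,z^n_1,\dots,z^n_k)+\varphi(\|y_n-z^n_k\|).$$

Subtract φ(‖yₙ − x‖) and let n → ∞. With a Lipschitz constant Λ that does not depend on k,

$$\lambda\ \ge\ V(0,z_1,\dots,z_k)-\Lambda\|z_k-x\|.$$

Letting k → ∞ gives λ ≥ V(0,z₁,z₂,…) ≥ c(x). Lemma 11 now supplies τ. ∎

**Proof of Proposition 2.** Fix η > 0, and apply Lemma 10 with δₖ = η4⁻ᵏ. Put S₁ = P₁, and for k ≥ 2 put

$$S_k=\{p-q:\ p\in P_k,\ q\in P_{k-1},\ \rho(p-q)\le2\delta_{k-1}\}.$$

For each k and each s in Sₖ, include in D the atom

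$$\frac{s}{\|s\|+\eta2^{-k}}.$$

Atoms have norm at most 1. There are finitely many at each level, and those at level k ≥ 2 have ρ-norm at most 2δₖ₋₁/(η2⁻ᵏ) = 8·2⁻ᵏ. Listed level by level, they form a dictionary.

Given x in K, take the stream and the conjectures zₖ from Lemma 10, and put z₀ = 0. Then zₖ − zₖ₋₁ lies in Sₖ, and x = ∑(zₖ − zₖ₋₁). Therefore

$$\|x\|_D\ \le\ \sum_k\big(\|z_k-z_{k-1}\|+\eta2^{-k}\big)\ \le\ (\text{length of }\sigma\text{ on this stream})+\eta.\tag{1}$$

The right side is at most cost_σ(x) + η. Lemma 12 gives a lasso that satisfies claim 3 and has cost at most (1+η)(cost_σ(x) + η) + η. Take η small enough. ∎

**Proof of Corollary 3.** The derivation of (1) did not use finiteness of the cost, so it applies to every solution. That gives the forward implication in claim 1 and the inequality ≥ in claim 2. Lemma 12 gives the converses. ∎

**Proof of Proposition 4.** Let ψ(t) = √(1+t²) − 1, and define on ℓ₁

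$$\Psi(a)=\|a\|_1+\varepsilon\sum_i2^{-i}\psi(a_i).$$

This function is strictly convex and weak\* lower semicontinuous, and ‖a‖₁ ≤ Ψ(a) ≤ (1+ε)‖a‖₁. So for x in K it has a unique minimizer a(x) subject to Qa = x, and ‖a(x)‖₁ ≤ (1+ε)‖x‖_D.

To prove continuity, let xₙ ⇝ x in K. The a(xₙ) are bounded, so it suffices to show that any weak\* subsequential limit a equals a(x). Along that subsequence, hₙ = a(xₙ) − a is weak\*-null, and Qa = x. Since Q(a(x) + hₙ) = xₙ, minimality gives

$$\Psi(a+h_n)\le\Psi(a(x)+h_n).$$

For every fixed b in ℓ₁ we have Ψ(b + hₙ) − ‖hₙ‖₁ → Ψ(b). This follows from (3) below for the first term of Ψ, and from dominated convergence for the second. Hence Ψ(a) ≤ Ψ(a(x)), and so a = a(x).

Along a stream for x, the intervals that define bᵢ decrease and contain aᵢ(x). By continuity they shrink to that point. So bᵢ moves monotonically from 0 to aᵢ(x). The coefficient vectors therefore converge to a(x) in ℓ₁, along a path of length ‖a(x)‖₁. Finally, Q does not increase distances. ∎

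**Proof of Corollary 5.** Let mₖ(x) be the expectation of the kth estimator in world x, with m₀ = 0. That estimator is bounded, and the law of the data up to stage k is continuous in total variation as a function of finitely many x(fⱼ). So mₖ is weak\*-to-norm continuous on K. The length of the path is integrable and dominates the norms of the estimators. Hence mₖ(x) → x, and Jensen's inequality gives

$$\sum_k\|m_k(x)-m_{k-1}(x)\|\le \mathrm{cost}_\sigma(x).$$

Define a strategy for ordinary data streams as follows. For k = 1, 2, … in turn, wait until mₖ(Kₑ) has diameter below η2⁻ᵏ, and then adopt one of its elements. This strategy solves K at cost at most cost_σ + 2η. By (1), some dictionary has ‖x‖_D ≤ cost_σ(x) + 3η on K.

Now let D be any dictionary whose norm is bounded on K. Take the thresholding strategy of Proposition 4 with parameter η, and let it conjecture 0 on reports incompatible with K. Its conjectures depend only on the current report, and their norms are bounded by a constant N.

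Update only at stages n₁ < n₂ < …, with a report that gives the first k observables intervals of radius 2·4⁻ᵏ around rational roundings of the sample means. Call update k *good* if each center is within 4⁻ᵏ of the true value. Choose nₖ and the rounding so that this fails with probability at most α2⁻ᵏ. Almost surely, all but finitely many updates are good, and the good reports form a data stream for x. So the estimators converge to x. Each bad update adds at most 4N to the length. The expected length is therefore at most (1+η)‖x‖_D + 4Nα.

Taking η and then α small proves the first claim. The two constructions, with Corollary 3, prove the second. ∎

**Proof of Corollary 6.** Dictionaries correspond exactly to operators J: X → c₀ of norm at most 1, with Q = J\*. The set {‖·‖_D ≤ L} is weak\*-compact and convex, with support function L‖Jf‖. By separation, it contains the unit ball if and only if ‖f‖ ≤ L‖Jf‖ for all f. Now apply Corollary 3.

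If there is no embedding, then no such J\* is onto, so its range is meagre by the open mapping theorem. Given a solution, take D as in (1). Every world outside the range of J\* has a stream of infinite length. ∎

**Proof of Corollary 7.** Let c(y) = ‖y‖/κ on the unit ball K, and c = ∞ elsewhere. Applying the hypothesis along subsequences shows that c is sharp. By Lemma 11, L(K) ≤ 1/κ, and Corollary 6 gives the embedding.

For optimality, give ℓ₁ the norm ‖x‖ = (1−κ)‖x‖_∞ + κ‖x‖₁. It is weak\* lower semicontinuous, so it is dual to an equivalent norm on c₀. The hypothesis holds by (3), by lower semicontinuity of ‖·‖_∞, and because ‖h‖₁ ≥ ‖h‖. As in Section 3, let nature reveal m weights one at a time, each of size 1/(1−κ+κm). All the worlds involved lie in the unit ball. So L(K) ≥ m/(1−κ+κm), which tends to 1/κ. ∎

**Proof of Proposition 8.** If σ conjectures z at e, then

$$\|z\|+\|x-z\|\le\|x\|\quad\text{for all }x\in B(e).\tag{2}$$

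For x in [e] this follows from the cost bound, and it extends to B(e) by continuity. Let wⱼ be the conjecture after the single report that fⱼ exceeds 1. Then wⱼ(fⱼ) ≥ 1, while (2) gives ‖wⱼ‖ ≤ 1. So both numbers equal 1. By (2), the triangle inequality and homogeneity,

$$\|x\|=|x(f_j)|+\|x-x(f_j)w_j\|\qquad\text{for all }x.$$

The next step is a special case of the fact that L-projections commute [4]. Let i ≠ j, t = wᵢ(fⱼ) and s = wⱼ(fᵢ). The identity gives ‖wᵢ − twⱼ‖ = 1 − |t|. Evaluating wᵢ − twⱼ at fᵢ gives 1 − ts ≤ 1 − |t|. If t ≠ 0, then |s| = 1, and the identity for i, applied to wⱼ, gives wⱼ = swᵢ. But the identity also shows that x(fⱼ)wⱼ is the unique point nearest x on the line through wⱼ. So fᵢ and fⱼ would be proportional. Hence wᵢ(fⱼ) = 0.

Iterating the identity now gives

$$\|x\|=\sum_{j\le n}|x(f_j)|+\Big\|x-\sum_{j\le n}x(f_j)w_j\Big\|.$$

Thus ∑x(fⱼ)wⱼ converges absolutely. Its sum is x, since the observables separate laws. So the coordinate map is an isometry onto ℓ₁. By (2), each conjecture has least norm in its box, which is soft thresholding. ∎

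**Proof of Proposition 9.** *Lower bounds.* Fix a solution σ and a history e, and write F for F_σ. For x in Kₑ, let

$$v(x)=\inf\big[\|x-\sigma(e')\|+F(e')\big],$$

where e′ ranges over extensions of e, including e itself, with x ∈ [e′] and σ(e′) ≠ ?. Put v = ∞ on the rest of K.

Take such an e′ and any y in K ∩ [e′]. Follow a stream for y through e′, with late histories eₙ and conjectures zₙ → y. Then F(e′) ≥ ‖σ(e′) − zₙ‖ + F(eₙ) and v(y) ≤ ‖y − zₙ‖ + F(eₙ). In the limit,

$$F(e')\ge\|\sigma(e')-y\|+v(y).$$

So ‖x − σ(e′)‖ + F(e′) ≥ ‖x − y‖ + v(y) throughout the neighborhood K ∩ [e′] of x. Hence v is a reserve, and v ≥ u.

If σ(e) = z is a law, taking e′ = e gives F(e) ≥ ‖z − y‖ + u(y) for all y in Kₑ. In any case, following a stream for y gives F(e) ≥ u(y). With e empty, this shows that u is bounded. Every reserve is upper semicontinuous.

*Concavity.* Fix 0 < λ < 1. For fixed y, the function x ↦ u(λx + (1−λ)y)/λ is a reserve, so it is at least u. Therefore, for fixed x, the function

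$$y\mapsto\frac{u(\lambda x+(1-\lambda)y)-\lambda u(x)}{1-\lambda}$$

is nonnegative. It also satisfies the reserve inequality, so it is at least u(y). That is concavity. The lower bounds now extend from Kₑ to K ∩ B(e), by approaching each point along a segment from Kₑ.

*Upper bounds.* For large N, the function c equal to N − u on K and to ∞ elsewhere is a sharp penalty. After giving the prescribed answer at e, start the strategy of Lemma 11 afresh. On histories that do not extend e, follow any solution. The first new adoption z₁ lies in K ∩ B(e), and by (4) the length from z₁ onward is at most u(z₁) + ε. This proves both formulas. The final claim also follows from (4). ∎

**Lemma 10 (finite skeleton)** *Let σ solve K, and let δₖ > 0 for k ≥ 1. There are finite sets Pₖ of laws with the following property. Every x in K has a stream on which σ's conjectures include a subsequence (zₖ) with zₖ ∈ Pₖ and ρ(zₖ − x) < δₖ.*

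**Proof.** Construct finite families 𝒢ₖ of pairs (e,G), where G is a compact subset of Kₑ. Let 𝒢₀ consist of the empty history paired with K.

Take (e,G) in 𝒢ₖ₋₁ and x in G. Follow a stream for x to a proper extension eₓ of e at which σ conjectures a law within δₖ of x in ρ, and at which the first k observables have intervals shorter than 1/k. Choose a compact neighborhood Gₓ of x in G whose points all lie in [eₓ] and are within δₖ of σ(eₓ) in ρ. Finitely many of the Gₓ cover G. Put the corresponding pairs (eₓ,Gₓ) into 𝒢ₖ.

Let Pₖ = {σ(e) : (e,G) ∈ 𝒢ₖ}. Given x in K, choose at each level a successor of the previous pair whose compact set contains x. The histories chosen unite to form the required stream. ∎

**Lemma 11 (patient minimization)** *Let c be a sharp penalty. Suppose that {c < ∞} is bounded or that φ(t) = t. For every ε > 0, some strategy that minimizes c solves {c < ∞} at cost at most c(x) + ε.*

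**Proof.** Suppose that k−1 adoptions have been made. At history e, choose any minimizer z of c on B(e). Adopt it if c(z) < ∞ and

$$\varphi(\|y-z\|)\le c(y)-c(z)+\varepsilon2^{-k}\qquad\text{for all }y\in B(e).\tag{4}$$

Otherwise repeat the previous output.

Consider a stream for x with c(x) < ∞, and let δ > 0. By sharpness, all sufficiently late boxes satisfy

$$\varphi(\|y-x\|)\le c(y)-c(x)+\delta\qquad\text{for all }y\in B(e),$$

since otherwise the counterexamples would form a sequence yₙ ⇝ x. Taking y = z and using c(z) ≤ c(x) gives φ(‖z − x‖) ≤ δ. So the minimizers converge to x in norm. For a suitable Lipschitz constant Λ and all y in B(e) with c(y) < ∞,

$$\varphi(\|y-z\|)\le c(y)-c(z)+\delta+\Lambda\|z-x\|.$$

Hence for each k, condition (4) eventually holds. There are thus infinitely many adoptions z₁, z₂, …, and they converge to x.

The boxes decrease, so for k < m condition (4) gives φ(‖zₘ − zₖ‖) ≤ c(zₘ) − c(zₖ) + ε2⁻ᵏ. These bounds telescope along any subsequence. Since φ(‖zₖ‖) ≤ c(zₖ) ≤ c(x), it follows that V(0,z₁,z₂,…) ≤ c(x) + ε. ∎

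**Lemma 12 (the lasso is straight)** *For every dictionary D and ε > 0, some lasso solves {‖·‖_D < ∞} at cost at most (1+ε)‖x‖_D + ε. Each law it adopts uses at most as many atoms as there are observables measured.*

**Proof.** If b is in ℓ₁ and hₙ is weak\*-null in ℓ₁, then

$$\|b+h_n\|_1-\|h_n\|_1\to\|b\|_1,\tag{3}$$

by dominated convergence, since the ith summand is bounded in absolute value by |bᵢ|.

I claim that c = (1+ε)‖·‖_D is sharp. Let yₙ ⇝ x. By passing to subsequences, we may assume that ‖yₙ‖_D either tends to infinity or is bounded. In the first case, c(yₙ) − ‖yₙ − x‖ ≥ ε‖yₙ‖_D − ‖x‖ → ∞.

In the second case, take optimal coefficients aⁿ for yₙ, converging weak\* to some a. Then Qa = x and ‖yₙ − x‖ ≤ ‖aⁿ − a‖₁. By (3),

$$\liminf\big[c(y_n)-\|y_n-x\|\big]\ge(1+\varepsilon)\lim\big[\|a^n\|_1-\|a^n-a\|_1\big]=(1+\varepsilon)\|a\|_1\ge c(x).$$

So Lemma 11 applies.

That lemma allows any choice of minimizer, and a standard argument gives a sparse one. The ℓ₁-minimal a with Qa in B(e) form a weak\*-compact convex set. Choose an extreme point a. Suppose that m observables have been measured and that a has more than m nonzero coordinates. Then some nonzero h, supported on m+1 of those coordinates, has Qh vanishing on the measured observables. Near t = 0 the function ‖a + th‖₁ is affine, and it is minimal at 0, so it is constant there. This contradicts extremality. ∎

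**Lemma 13 (total variation)** *In the example of Section 8, the problem K = {c ≤ r} is compact and convex, has L(K) < ∞, and has u = r − c.*

**Proof.** I use the following standard facts about TV [5]. It is convex and lower semicontinuous. Its sublevel sets of functions supported in the square are compact in L¹. It satisfies the coarea formula. It satisfies ‖y‖₂ ≤ c(y), with equality for multiples of indicators of discs. In particular, K is convex and weakly compact.

The next estimate is a case of Lions's concentration-compactness principle [15]. Let yₙ ⇝ x in K, and let T truncate values to [−M,M]. Then yₙ → x in L¹, so Tyₙ → Tx in L². The coarea formula gives

$$c(y_n)=c(Ty_n)+c(y_n-Ty_n)\ge c(Ty_n)+\|y_n-x\|_2-\|x-Ty_n\|_2 .$$

Hence liminf [c(yₙ) − ‖yₙ − x‖₂] ≥ c(Tx) − ‖x − Tx‖₂. The right side tends to c(x) as M → ∞. So r − c is a reserve, and L(K) ≤ r by Lemma 11 applied to c restricted to K.

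Conversely, let hₙ be multiples of indicators of shrinking discs, with ‖hₙ‖₂ = c(hₙ) = r − c(x). Then x + hₙ lies in K and x + hₙ ⇝ x. So every reserve is at least r − c(x) at x. ∎
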